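# Cross-Content Coding for a Typical User in High-Mobility D2D Caching: An Asymptotically Tight Lower Bound on the Base Station Load

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song and Choi optimized the cache of a typical user who meets a Poisson number of neighbors with random caches, assuming that the user stores separately encoded packets of each content. We determine how much is gained if this user may store any function of the library. The neighbors deliver at most $B$ packets in total, packets may be subdivided, and each device-to-device (D2D) message is computed from a single content. Under the high-mobility condition of Song and Choi, we prove a lower bound on the average base station load for every popularity distribution and every cache, linear or not. The bound is asymptotically attained when the memory is large and the availabilities of different contents are weakly correlated. The attaining cache stores syndromes of regenerating codes whose parameters depend on popularity. Under the same assumptions on delivery and mobility, the best per-content placement can be improved by at most $B/8$ packets per request. This constant is sharp, in networks where the optimal load tends to zero. The converse extends the recent outer bound for exact-repair codes to nodes that operate at different points of the storage–bandwidth tradeoff.

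**Index Terms**

D2D caching, Mobility, Content placement, Regenerating codes, Information inequalities

# I. Introduction

A mobile user who requests a content can collect it from its own memory, from nearby devices, and from a base station (BS). The last source is the expensive one, so memories are filled to keep the BS load small. A common design encodes each content by a maximum distance separable (MDS) code and optimizes the number of packets stored. It was studied for fixed helpers in [2] and for moving devices in [3], [4]. Song and Choi [1] took the viewpoint of one *typical user*, whose neighbors arrive and leave at random with caches drawn from a given distribution. They gave a greedy placement algorithm. For high mobility they also solved a relaxation obtained from Jensen's inequality, whose solution stores part of each of the most popular contents.

However, the formulation in [1] cannot use a neighbor who lacks the requested content. Consider two equally popular contents of one packet each, a memory of one packet, and a contact long enough for one packet. Let each content be present among the neighbors independently with probability $0.9$. Storing one content leaves an average load of $0.05$. Storing the sum of the two leaves $0.01$, since either content now reveals the other. Unlike the multicast gain of coded D2D caching [5], this gain needs only one requesting user. It is limited by mobility, because a combination of many contents takes a long contact to resolve.

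This paper quantifies that limit. The link between decoding from side information and repair in distributed storage, through cosets of a storage code, is due to [6], [7]. With a constraint on download size, it leads to regenerating codes [8]. Such codes have been used in D2D networks to maintain a stored content as devices depart [9], [10]. Here the contents themselves act as the nodes of the code. We use the determinant codes of Elyasi and Mohajer [11], [12].

When all surviving nodes help in a repair, the optimal exact-repair tradeoff was found for linear codes by Prakash and Krishnan [13]. Tian [14] recently proved it for all codes by a conditional-copy argument. These bounds apply one supporting line of the tradeoff to all nodes. That is not enough for caching, where contents of different popularity should operate at different points. We prove a bound in which every node has its own supporting line.

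Our results concern orthogonal access with a total D2D budget of $B$ packets and divisible packets. Except in the last item below, each D2D message involves one content, and a neighbor who holds a content holds at least $B$ packets of it or all of it. The contributions are as follows.

- We bound the load of every scheme from below by an explicit convex program. The bound holds for every popularity distribution, library size and neighbor density (Theorem 1).
- We show that the bound is asymptotically attained for large memory and weakly correlated availability (Theorem 2). The placement has a closed form in terms of one threshold (Proposition 1).
- We find the largest possible improvement over per-content placement for every $B$. It is $B/8$ when $B$ is at most the content size, and tends to a quarter of a content as $B$ grows (Theorem 3).
- Without either restriction on the neighbors, the improvement is at most twice this worst-case value (Proposition 2).

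Sections II and III give the model and the optimization problems. Section IV states the lower bound, Section V the matching scheme, and Section VI the comparison with [1]. Section VII gives numerical values and Section VIII concludes. The proofs are in the appendices.

# II. System Model

## *A. Contents and Neighbors*

The library consists of independent, uniformly distributed contents $W_1,\dots,W_F$ of $L$ packets each. A packet is a vector over a finite field, and its length may be taken arbitrarily large. All sizes and entropies are measured in packets. The typical user requests content $i$ with probability $f_i>0$.

Each content is encoded by a linear MDS code, so that any $L$ coded packets determine it. We reserve $L$ coded packets of each content for the typical user, and the neighbors hold packets from the rest.

As in [1], the number of neighbors is Poisson with mean $\Lambda=\eta\lambda/\mu$. Here $\lambda$ and $\mu$ are the arrival and departure rates, and $\eta$ is the probability that a device can transmit. The placements of the neighbors are independent and identically distributed. Within one neighbor, the choices for different contents may be arbitrarily correlated. The neighbors, the request and the library are mutually independent.

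Let $A$ be the random set of *available* contents, that is, those of which some neighbor holds a packet. Put $q_i=\mathbb P[i\in A]$, and note that $q_i<1$.

## *B. D2D Communication and Mobility*

Under the orthogonal access of [1], the transmitting neighbors share one link for the mean time of stay $1/\mu$. Together they deliver at most

$$B=\left\lfloor \frac{L}{\mu}\,p_{\rm s}\log(1+\tau)\right\rfloor$$

packets, where $\tau$ is the SINR threshold and $p_{\rm s}$ is the success probability of a single transmitter. We assume $B\ge1$, allow this budget to be divided arbitrarily, and write $b=\min\{B,L\}$.

Except in Proposition 2, we assume the following *saturation condition*.

**(S)** A neighbor who holds a packet of a content holds at least $b$ packets of it.

For $B\le L$, this is the condition that defines the high mobility regime in [1, eq. (14)]. For $B\geq L$, it says that the neighbors store whole contents.

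## *C. Caching and Delivery*

The typical user stores an arbitrary function $Z$ of the library, of size at most $M$. The request and the placements of the neighbors are then revealed to everyone, and they determine the lengths of all messages.

The neighbors send messages of total length at most $B$. Each message is a function of the packets of one content held by its sender, and this content need not be the requested one. The BS then sends a message that lets the user recover the requested content exactly. We denote by $D^*(M)$ the infimum of the expected length of the BS message over all schemes and packet lengths.

# III. Problem Formulation

If the user stores $c_i$ packets of content $i$ and nothing else, the least load is

$$D_{\rm sep}(M)=\min_{\substack{0\le c_i\le L\\ \sum_i c_i\le M}}\ \sum_{i=1}^F f_i\left[(1-q_i)(L-c_i)+q_i(L-c_i-b)^+\right]. \tag{1}$$

This is problem **P1** of [1] for orthogonal access under (S), with the rounding loss from equal division of the link removed. The change can only lower the load, and we use (1) as the baseline throughout. Its objective is separable and convex with integer breakpoints. For integer $M$, the greedy algorithm therefore solves it exactly with integer $c_i$.

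To describe $D^*$, define for $0\le a\le B$

$$\varphi(a)=\sup_{k=1,2,\dots}\left\{\frac{2a}{k+1}-\frac{B}{k(k+1)}\right\}. \tag{2}$$

The $k$-th expression is at least the $(k+1)$-th exactly when $a\ge B/k$. Hence $\varphi$ is convex and increasing, $\varphi(0)=0$, and

$$\varphi\!\left(\frac Bk\right)=\frac{B}{k(k+1)},\qquad \varphi'(a)=\frac{2}{k+2}\quad\text{for }\frac{B}{k+1}<a<\frac Bk. \tag{3}$$

In particular, $a-\varphi(a)$ is increasing and $\varphi(a)\le a/2$.

Let $D_0(M)$ be the value of the convex program

$$\mathbf{P}^*:\quad \min_{\{c_i,a_i\}}\ \sum_{i=1}^F f_i\left[L-q_ib-c_i-(1-q_i)a_i\right] \tag{4}$$

$$\text{s.t.}\quad \sum_{i=1}^F\left[c_i+(1-q_i)a_i+q_i\varphi(a_i)\right]\le M, \tag{5}$$

$$0\le c_i\le L-b,\qquad 0\le a_i\le b. \tag{6}$$

Here $c_i$ is the amount of content $i$ stored directly. The variable $a_i$ is a further amount that the user reconstructs from other contents when $i$ is unavailable.

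Deleting the term $q_i\varphi(a_i)$ from (5) gives the minimum of $\sum_i f_i(L-m_i-q_ib)^+$ over $m_i\geq0$ with $\sum_i m_i\le M$. This is the Jensen relaxation **P2** of [1], with the mean D2D delivery $\nu$ replaced by $q_ib$. Thus $\varphi$ measures the memory that the relaxation does not account for.

# IV. Lower Bound on the Load

The main tool bounds the redundancy of random variables that can be partly reconstructed from short descriptions of one another.

***Lemma 1:*** Let $U_1,\dots,U_n$ be random variables on finite sets. For $\ell\ne j$, let $X_{\ell j}$ be a function of $U_\ell$, and put $X_j=(X_{\ell j})_{\ell\ne j}$. For all positive integers $k_1,\dots,k_n$,

$$\sum_{j=1}^nH(U_j)-H(U_1,\dots,U_n)\ \ge\ \sum_{j=1}^n\left[\frac{2\,I(U_j;X_j)}{k_j+1}-\frac{\sum_{\ell\ne j}H(X_{\ell j})}{k_j(k_j+1)}\right]. \tag{7}$$

*Proof:* See Appendix A. □

With equal $k_j$ and exact repair, (7) gives the bounds of [13], [14]. Allowing unequal $k_j$ is analogous to passing from Turán's theorem to the Caro–Wei bound [15]. The proof builds on the iteration in those converses and on conditional copies, which go back to [16]. The new ingredient is a Pólya urn that runs the iterations for all values of $k$ on one probability space.

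*Theorem 1:* Under (S), $D^*(M)\ge D_0(M)$ for every $F$, $M$ and $\Lambda$, every popularity distribution, and every distribution of the neighbors' placements.

*Proof:* See Appendix B. □

The proof applies Lemma 1 to the available contents, conditioned on the cache. A cache that can reconstruct a content when it is absent can also do so when it is present. In the latter case this ability is of no use, but it still occupies memory. This explains the factor $q_i$ in front of $\varphi$.

# V. Optimal Placement in Dense Networks

The following lemma turns a determinant code into a cache. We call $k$ its *order*.

***Lemma 2:*** Let $1\le k\le d<n$, and let $U_1,\dots,U_n$ be vectors of a common, suitably divisible length $a$. There is a linear function of $(U_1,\dots,U_n)$ of length

$$a\left(n-\frac{k(d+1)}{k+1}\right)$$

with the following property. For every $i$ and every set $J$ of $d$ other indices, $U_i$ can be recovered from this function and from separate linear functions of the $U_j$, $j\in J$, of total length $ka$.

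*Proof:* See Appendix C. □

To use Lemma 2, the number of available contents in a large group must be predictable. Define

$$\delta=\max_{i\ne j}\operatorname{Cov}\left(\mathbf 1\{i\in A\},\mathbf 1\{j\in A\}\right).$$

*Theorem 2:* For every $\varepsilon>0$ there are $M_0$ and $\delta_0>0$, depending only on $\varepsilon$, $B$ and $L$, such that under (S), if $M\ge M_0$ and $\delta\le\delta_0$, then

$$D_0(M)\le D^*(M)\le D_0(M)+\varepsilon .$$

The upper bound is achieved by a linear scheme. Moreover, $\delta\le1/\Lambda$ whenever the events that a given neighbor holds different contents are pairwise nonpositively correlated.

*Proof:* See Appendix D. □

The last condition covers neighbors who choose contents independently, and neighbors who choose a uniformly random set of a fixed size. For such neighbors, $D^*-D_0\to0$ as $\Lambda,M\to\infty$, uniformly over the popularity distribution.

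The solution of $\mathbf P^*$ is explicit. Put

$$\psi=b-\varphi(b),\qquad M_1=\sum_{i=1}^F(L-q_i\psi).$$

*Proposition 1:* We have $D_0(M)=0$ if and only if $M\ge M_1$. For $0<M<M_1$, there is a threshold $\theta>0$ such that every optimal solution of $\mathbf P^*$ satisfies (5) with equality and

$$(c_i,a_i)=\begin{cases}(0,0)&\text{for } f_i<\theta,\\[2pt] \left(L-b,\ \min\{L,B/k_i\}\right)&\text{for } f_i>\theta,\end{cases} \tag{8}$$

where

$$k_i=\max\{1,\lfloor y_i\rfloor-1\},\qquad y_i=\frac{2\theta q_i}{(f_i-\theta)(1-q_i)}.$$

The exception is a tie, when $y_i$ is an integer at least $3$. Then $a_i$ lies between the values given by $k_i$ and $k_i-1$.

*Proof:* See Appendix E. □

As in [1], only the most popular contents are cached. Of each, the user stores directly just the $L-b$ packets that no contact can supply, and the remaining memory holds syndromes. Among equally available contents, a more popular one has a larger part protected, by a code of lower order.

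# VI. The Largest Possible Improvement

We now compare $D^*$ with per-content placement.

*Theorem 3:* Fix $B$ and $L$.

1) In every network satisfying (S),

$$D_{\rm sep}(M)-D^*(M)\ \le\ \psi\sum_{i=1}^Ff_iq_i(1-q_i)\ \le\ \frac\psi4. \tag{9}$$

2) For every Zipf exponent $0\le\gamma<1$, there is a sequence of networks satisfying (S), with $F\to\infty$ and integer memory sizes, in which

$$D^*(M)\to0,\qquad D_{\rm sep}(M)\to(1-\gamma^2)\,\frac\psi4 .$$

Consequently, the supremum of $D_{\rm sep}-D^*$ over networks satisfying (S) is exactly $\psi/4$.

*Proof:* See Appendix F. □

By (3), this supremum is

$$\frac\psi4=\frac B8\quad\text{for }B\le L,\qquad\qquad \frac\psi4=\frac{k}{k+1}\cdot\frac L4\quad\text{for }B=kL,\ k=1,2,\dots$$

Part 2 also shows that the ratio $D_{\rm sep}/D^*$ is unbounded for every $B\geq1$. In these examples the typical user stores a constant fraction of the library and has many neighbors, each of whom stores little.

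The next result shows that our two restrictions on the neighbors affect the largest improvement by at most a factor of two, since $b\le2\psi$.

*Proposition 2:* Drop (S), and let the neighbors send arbitrary functions of everything they jointly hold, of total length at most $B$. Let $V_i$ be the minimum of $b$ and the number of distinct packets of content $i$ that they hold. Every scheme has load at least

$$D_{\rm J}(M)=\min_{\substack{0\le c_i\le L\\ \sum_ic_i\le M}}\ \sum_{i=1}^Ff_i\,(L-c_i-\mathbb EV_i)^+,$$

and per-content placement achieves a load of at most $D_{\rm J}(M)+b/4$.

*Proof:* See Appendix G. □

# VII. Numerical Results

Table I evaluates the three programs for $L=24$, $B=12$, uniform popularity and $q_i=1/2$, under (S). By symmetry and convexity, each program has an optimal solution that treats all contents alike. The entries therefore follow directly from (1)–(6).

TABLE I. Average BS load in packets.

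| $M/F$ | 12 | 14.5 | 16 | 18 | 21 | 24 |
|---|---|---|---|---|---|---|
| Per-content optimum $D_{\rm sep}$ | 6 | 4.75 | 4 | 3 | 1.5 | 0 |
| Asymptotic optimum $D_0$ | 6 | 4 | 3 | 1.8 | 0 | 0 |
| Jensen relaxation $D_{\rm J}$ | 6 | 3.5 | 2 | 0 | 0 | 0 |

The columns $14.5$, $16$ and $21$ use codes of orders $3$, $2$ and $1$. At $M/F=18$, the relaxation gives zero load, but Theorem 1 shows that every scheme of Section II needs at least $1.8$ packets. At $M/F=21$, coding across contents asymptotically removes the whole remaining load of $B/8=1.5$ packets.

# VIII. Conclusion

For the typical-user problem with orthogonal access, condition (S) and single-content D2D messages, we gave a lower bound on the BS load that covers all caches. It is asymptotically tight for large memory and weakly correlated availability. In the high mobility regime, the largest improvement over per-content placement is one eighth of the D2D budget. As in [1], the distribution of the neighbors' caches is given, and we make no claim about optimizing all caches jointly. We have not determined the exact optimum when a neighbor may combine several contents in one message, or under non-orthogonal access.

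# Appendix A

## Proof of Lemma 1

Write $w_k=1/(k(k+1))$ and $K=\max_jk_j$.

*1) The urn.* Let $\Omega$ be the set of binary strings $\omega$ of length $K$ with $\omega_1=1$, and let $s_t(\omega)=\omega_1+\dots+\omega_t$. Let $\pi$ be the law under which, given the past, $\omega_{t+1}=1$ with probability $(s_t+1)/(t+2)$. In this appendix, $\mathbb E$ denotes expectation under $\pi$. By induction, a given prefix of length $t$ with $s$ ones has probability

$$\frac{2\,s!\,(t-s)!}{(t+1)!}. \tag{A.1}$$

The sequence $(t+1)/s_t$ is a martingale, since the conditional mean of its next term is $1+(t+1-s_t)/s_t$. Together with (A.1), this gives

$$\mathbb E\left[\frac1{s_k}\right]=\pi(s_k=k)=\frac2{k+1}. \tag{A.2}$$

We also need the bound

$$\mathbb E\left[\frac{\mathbf 1\{s_m=m\}}{s_k}\right]\le w_k+w_m\qquad(1\le k,m\le K). \tag{A.3}$$

For $k\le m$ the left side is $2/(k(m+1))$, because $s_m=m$ forces $s_k=k$. For $k>m$ it is $2/(m(k+1))$, by the martingale property. With $u=\min\{k,m\}$ and $v=\max\{k,m\}$, (A.3) follows from

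$$w_u+w_v-\frac{2}{u(v+1)}=\frac{(v-u)(v-u-1)}{u(u+1)v(v+1)}\ge0 .$$

*2) Transitions.* For $1\le m\le K$, define a substochastic matrix $P_m(\omega,\omega')$ by the following experiment, where $s_t=s_t(\omega)$ and $s'_t=s_t(\omega')$.

- Choose uniformly one of the $s_m$ ones among the first $m$ positions of $\omega$. If it is position 1, make no transition.
- Otherwise change it to zero. This gives the first $m$ positions of $\omega'$.
- For $t=m,\dots,K-1$, set $\omega'_{t+1}=0$ if $\omega_{t+1}=0$. If $\omega_{t+1}=1$, set $\omega'_{t+1}=1$ with probability $(s'_t+1)/(s_t+1)$, and $\omega'_{t+1}=0$ otherwise.

Every transition strictly decreases $s_K$. We claim that for all $k,m\le K$,

$$\sum_{\omega'}P_m(\omega,\omega')=1-\frac1{s_m(\omega)}, \tag{A.4}$$

$$\sum_\omega\pi(\omega)P_m(\omega,\omega')=\pi(\omega')\,\mathbf 1\{s_m(\omega')<m\}, \tag{A.5}$$

$$\sum_{\omega'}\frac{P_m(\omega,\omega')}{s_k(\omega')}\le\frac1{s_k(\omega)}. \tag{A.6}$$

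Equation (A.4) is immediate.

For (A.5), draw $\omega$ from $\pi$. The all-one prefix of length $m$ is never produced. A prefix with $s<m$ ones is produced from $m-s$ prefixes with $s+1$ ones, from each with probability $1/(s+1)$. Its probability is therefore

$$\frac{m-s}{s+1}\cdot\frac{2\,(s+1)!\,(m-s-1)!}{(m+1)!},$$

which agrees with (A.1). Given both strings up to a time $t\ge m$, the probability that $\omega'_{t+1}=1$ is

$$\frac{s_t+1}{t+2}\cdot\frac{s'_t+1}{s_t+1}=\frac{s'_t+1}{t+2},$$

as under $\pi$. This proves (A.5).

For (A.6), first let $k\le m$. Of the possible changes, $s_k-1$ reduce $s_k$ by one and $s_m-s_k$ leave it unchanged. The left side is

$$\frac1{s_m}\left(\mathbf 1\{s_k>1\}+\frac{s_m-s_k}{s_k}\right)\le\frac1{s_k}.$$

Now let $k>m$. We may assume $s_m>1$, since otherwise the left side is zero. Fix $\omega$ and condition on a transition being made. Then $s_t/s'_t$, $t\ge m$, is a martingale. Indeed, it is unchanged if $\omega_{t+1}=0$, and otherwise the conditional mean of its next term is $1+(s_t-s'_t)/s'_t$. It starts at $s_m/(s_m-1)$, which is the reciprocal of the total mass in (A.4). Hence (A.6) holds with equality.

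*3) Auxiliary observations.* Fix an ordering of the variables, and label them $1,\dots,n$ accordingly. Write $U=(U_1,\dots,U_n)$ and $U_{>j}=(U_{j+1},\dots,U_n)$.

For each $\omega$ and $j$ we construct a channel with input $U_j$ and finite output $O_j(\omega)$. The vector $O(\omega)$ is obtained by applying the $n$ channels independently to $U_1,\dots,U_n$. For a function $G$ of $U_j$, put

$$H_\omega(G)=H(G\mid O_j(\omega)),\qquad H^+_\omega(G)=H(G\mid U_{>j},O(\omega)).$$

The channels at $\omega'$ are defined in decreasing order of $s_K(\omega')$. If $s_{k_j}(\omega')=k_j$, the output $O_j(\omega')$ is constant. Otherwise, the channel draws $\omega$, independently of its input, with probability $\pi(\omega)P_{k_j}(\omega,\omega')/\pi(\omega')$. This is a distribution by (A.5), and it is supported on strings already treated. The channel outputs $\omega$ together with a fresh sample from the conditional law of $(U_{>j},O(\omega))$ given the input $U_j$.

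For every function $G$ of $U_j$, the construction gives

$$\pi(\omega')H_{\omega'}(G)=\pi(\omega')\mathbf 1\{s_{k_j}(\omega')=k_j\}H(G)+\sum_\omega\pi(\omega)P_{k_j}(\omega,\omega')H^+_\omega(G). \tag{A.7}$$

*4) Bounding the redundancy.* Let $\Delta$ be the left side of (7). Since the channels act independently, $I(U;O(\omega))\le\sum_jI(U_j;O_j(\omega))$. By this inequality and the chain rule,

$$\Delta\ge\sum_jH(U_j\mid O_j(\omega))-H(U\mid O(\omega))=\sum_j\left[H_\omega(U_j)-H^+_\omega(U_j)\right].$$

Average over $\omega$. Summing (A.7) over $\omega'$ and using (A.2) and (A.4), we obtain

$$\Delta\ge\sum_j\left(\frac{2H(U_j)}{k_j+1}-\mathbb E\left[\frac{H^+_\omega(U_j)}{s_{k_j}}\right]\right). \tag{A.8}$$

*5) Using the descriptions.* Fix $j$ and $\omega$, and put $C=(U_{>j},O(\omega))$ and $Y=(X_{\ell j})_{\ell<j}$. Then

$$H^+_\omega(U_j)=H(U_j\mid Y,C)+H(Y\mid C)-H(Y\mid U_j,C).$$

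The first term is at most $H(U_j\mid X_j)$, because $(Y,C)$ determines $X_j$. The second is at most $\sum_{\ell<j}H_\omega(X_{\ell j})$. Expand the third by the chain rule in decreasing order of $\ell$. Everything conditioned on in the $\ell$-th term is a function of $(U_{>\ell},O(\omega))$, so the third term is at least $\sum_{\ell<j}H^+_\omega(X_{\ell j})$. Thus

$$H^+_\omega(U_j)\le H(U_j\mid X_j)+\sum_{\ell<j}\left[H_\omega(X_{\ell j})-H^+_\omega(X_{\ell j})\right]. \tag{A.9}$$

Apply (A.7) to the function $X_{\ell j}$ of $U_\ell$, divide by $s_{k_j}(\omega')$, and sum over $\omega'$. By (A.3), (A.6) and the nonnegativity of entropy,

$$\mathbb E\left[\frac{H_\omega(X_{\ell j})-H^+_\omega(X_{\ell j})}{s_{k_j}}\right]\le(w_{k_j}+w_{k_\ell})\,H(X_{\ell j}). \tag{A.10}$$

Combining (A.2) and (A.8)–(A.10) gives, for every ordering,

$$\Delta\ge\sum_j\left[\frac{2I(U_j;X_j)}{k_j+1}-\sum_{\ell\text{ before }j}(w_{k_j}+w_{k_\ell})H(X_{\ell j})\right]. \tag{A.11}$$

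*6) Choosing the ordering.* Give each $j$ an independent exponential time of mean $w_{k_j}$, and order the variables by increasing time. Then $\ell$ precedes $j$ with probability $w_{k_j}/(w_{k_j}+w_{k_\ell})$. Averaging (A.11) over this ordering gives (7). □

# Appendix B

## Proof of Theorem 1

Fix a scheme and put $\alpha_i=H(W_i\mid Z)$. For a set $J$ of contents with $i\notin J$, let

$$g_i(J)=\max\ I\left(W_i;(X_j)_{j\in J}\mid Z\right),$$

where the maximum is over functions $X_j$ of $W_j$ with $\sum_jH(X_j)\le B$. Then $0\le g_i(J)\le\min\{\alpha_i,B\}$.

Let $A_i$ be the set of contents held by those neighbors who do not hold content $i$. Then $A_i\subseteq A\setminus\{i\}$, and $A_i=A$ when $i\notin A$. By Poisson splitting, the neighbors who hold $i$ are independent of those who do not. Hence $A_i$ is independent of the event $\{i\in A\}$. Define

$$c_i=L-\alpha_i,\qquad a_i=\mathbb E\,g_i(A_i).$$

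*1) Load.* Condition on the request $i$ and on the placements of the neighbors, and let $X$ denote the D2D messages. The BS sends at least $H(W_i\mid Z,X)$. This is always at least $(\alpha_i-B)^+=(\alpha_i-b)^+$. When $i\notin A$, it is at least $\alpha_i-g_i(A_i)$. The average load is therefore at least

$$\sum_if_i\left[(1-q_i)(L-c_i-a_i)+q_i(L-c_i-b)^+\right]. \tag{B.1}$$

*2) Memory.* Fix the placements of the neighbors. For each $i\in A$, take functions attaining $g_i(A_i)$, and use constant functions for the other contents of $A$. Apply Lemma 1 to $W_A=(W_i)_{i\in A}$ conditioned on $Z=z$, with integers $k_i$ that do not depend on $z$. Average over $z$, use $H(X_j\mid Z)\le H(X_j)$, and take the supremum over each $k_i$ separately. This gives

$$H(W_A\mid Z)\le\sum_{i\in A}\left[\alpha_i-\varphi(g_i(A_i))\right].$$

For $i\notin A$, we have $H(W_i\mid Z,W_A)\le\alpha_i-g_i(A_i)$. Since $H(W_1,\dots,W_F\mid Z)\ge FL-M$, it follows that

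$$M\ge\sum_ic_i+\sum_{i\notin A}g_i(A_i)+\sum_{i\in A}\varphi(g_i(A_i)).$$

Take expectations. The independence noted above and the convexity of $\varphi$ give (5).

*3) Range of the variables.* We have $c_i\ge0$ and $0\le a_i\le\min\{L-c_i,b\}$. If $t=c_i-(L-b)>0$, replace $(c_i,a_i)$ by $(c_i-t,a_i+t)$. The new pair satisfies (6). The replacement leaves (B.1) unchanged, and it preserves (5) because the slopes of $\varphi$ are less than one. Under (6), expression (B.1) equals the objective (4), so it is at least $D_0(M)$. □

# Appendix C

## Proof of Lemma 2

We use the following result of [11]; it is also the case of [12, Theorem 2] in which equally many nodes are used for recovery and for repair. Over a field with at least $n$ elements, there is a linear code $\mathcal C$ with $n$ nodes of $\binom dk$ symbols each and dimension

$$d\binom dk-\binom d{k+1}=\frac{k(d+1)}{k+1}\binom dk .$$

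Any node can be recovered linearly from any $d$ others, each of which sends $\binom{d-1}{k-1}$ linear combinations of its symbols. The total download is thus $k\binom dk$ symbols.

For arbitrary vectors $U_1,\dots,U_n$ of $\binom dk$ symbols, store the syndrome of $(U_1,\dots,U_n)$ with respect to $\mathcal C$. It has the stated length. Write the repair rule for codewords as $U_i=\sum_{j\in J}G_jh_j(U_j)$, where $h_j$ is the linear map applied by helper $j$. The linear map

$$(U_1,\dots,U_n)\mapsto U_i-\sum_{j\in J}G_jh_j(U_j)$$

vanishes on $\mathcal C$, so it is a function of the syndrome. The syndrome and the $h_j(U_j)$ therefore determine $U_i$.

Longer vectors are treated block by block. If the packet field is too small, we group symbols into elements of an extension field. All maps remain linear over the original field. □

# Appendix D

## Proof of Theorem 2

The lower bound is Theorem 1. For the upper bound, fix $\xi<1/3$ such that $1/\xi$ is a positive integer and $7\xi L\le\varepsilon$. Fix a multiple $n$ of $\xi^{-2}$ with

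$$n\ge\xi^{-5},\qquad n\xi^2\ge\frac{B}{\xi b}+1 .$$

Put $\delta_0=\xi^5$ and $M_0=bn\xi^{-4}$.

*1) Rounding.* Take an optimal solution of $\mathbf P^*$ and multiply it by $1-3\xi$. Since $\varphi$ is convex with $\varphi(0)=0$, the result is feasible for memory $(1-3\xi)M$. The objective increases by at most $3\xi L$.

We may arrange that $c_i=L-b$ whenever $a_i>0$. Indeed, decreasing $a_i$ by $t$ and increasing $c_i$ by $(1-q_i)t$ preserves the objective and uses no more memory.

Next, round each $c_i$ down to a multiple of $\xi$, which leaves the value $L-b$ unchanged. Set $a_i=0$ if $q_i>1-\xi$, and otherwise round $a_i$ down to a multiple of $\xi b$. The objective is now at most $D_0(M)+5\xi L$.

*2) Placement.* The user stores the first $c_i$ packets, possibly a fractional number, of the $L$ reserved packets of content $i$. If $a_i>0$, let $U_i$ consist of the next $a_i$ packets, and let $\hat q_i$ be the largest multiple of $\xi^2$ not exceeding $(q_i-\xi^2)^+$.

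There are at most $\xi^{-3}$ possible pairs $(a_i,\hat q_i)$ with $a_i>0$. Divide the contents having the same pair into groups of $n$. At most $n\xi^{-3}$ contents are left over. For these, and for those with $\hat q_i=0$, the user stores $U_i$ directly.

Consider a group with pair $(a,\hat q)$ and $\hat q>0$. Put $d=\hat qn$ and $k=\lfloor B/a\rfloor$. Then $d$ is an integer, $k\geq1$, and $k+1\le d<n$. Write

$$a=x\,\frac Bk+(1-x)\frac B{k+1}$$

with rational $x\in[0,1]$. Split each $U_i$ into two parts of these sizes. The user stores the function of Lemma 2 of order $k$ for the first parts, and that of order $k+1$ for the second parts. All sizes are rational, so a suitable packet length meets the divisibility requirements.

Reconstructing one $U_i$ takes a download of $xB+(1-x)B=B$. By (3), the memory used for the group, per content, is at most

$$a-\hat q\,(a-\varphi(a))\le(1-q_i)a+q_i\varphi(a)+2\xi^2a\le(1+2\xi)\left[(1-q_i)a+q_i\varphi(a)\right]$$

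for each $i$ in the group. Here we used $\hat q\ge q_i-2\xi^2$ and $1-q_i\ge\xi$. The same bound covers direct storage when $\hat q=0$. For $M\ge M_0$, the total memory is at most

$$(1+2\xi)(1-3\xi)M+bn\xi^{-3}\le M .$$

*3) Delivery.* If the requested content $i$ is available, one neighbor sends $b$ of its packets. By the MDS property, $L-c_i-b$ packets from the BS complete it.

Suppose that $i$ is unavailable. If $a_i=0$ or $U_i$ is stored directly, the BS sends the remaining $L-c_i-a_i$ reserved packets. Otherwise, suppose that the group of $i$ contains $d$ available contents. For each such content $j$, some neighbor holds $b$ packets, which together with the user's $L-b$ packets determine $W_j$ linearly. The linear function of $U_j$ required by Lemma 2 is therefore the sum of a linear function of the user's packets and a linear function of the neighbor's packets. The neighbor sends the latter, which has the same length as the required function and involves only content $j$. The user recovers $U_i$, and the BS again sends $L-c_i-a_i$.

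If fewer than $d$ contents of the group are available, the BS sends $a_i\le L$ more packets. The number of available contents in the group has mean at least $d+n\xi^2$ and variance at most $n+n^2\delta_0$. By Chebyshev's inequality, this event has probability at most $(1/n+\delta_0)\xi^{-4}\le2\xi$. The total load is thus at most $D_0(M)+7\xi L$.

*4) The covariance bound.* Let a neighbor hold $i$, $j$, and both with probabilities $p_i$, $p_j$ and $p_{ij}\le p_ip_j$. Put $z=\Lambda\max\{p_i,p_j\}$. The covariance of the two availability indicators is

$$e^{-\Lambda(p_i+p_j-p_{ij})}\left(1-e^{-\Lambda p_{ij}}\right)\le e^{-z}\Lambda p_ip_j\le\frac{z^2e^{-z}}{\Lambda}\le\frac1\Lambda .$$

This completes the proof. □

# Appendix E

## Proof of Proposition 1

The $i$-th term of (4) equals $f_i[(L-b-c_i)+(1-q_i)(b-a_i)]$. It vanishes only at $(c_i,a_i)=(L-b,b)$, which uses memory $L-q_i\psi$. This proves the first statement.

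Let $0<M<M_1$. The zero solution satisfies (5) strictly, so (5) has a Lagrange multiplier $\theta\ge0$. We have $\theta>0$, since the minimum of (4) over (6) alone is zero. Every optimal solution then satisfies (5) with equality and, for each $i$, minimizes

$$(\theta-f_i)\left[c_i+(1-q_i)a_i\right]+\theta q_i\varphi(a_i)$$

over (6). For $f_i<\theta$, the minimizer is $(0,0)$.

For $f_i>\theta$, we get $c_i=L-b$. By (3), the derivative in $a_i$ on the interval $(B/(k+1),B/k)$ has the sign of $y_i-(k+2)$. The minimizer over $[0,B]$ is therefore $B/k_i$. It is unique unless $y_i$ is an integer at least $3$, in which case the function is constant on $[B/k_i,B/(k_i-1)]$. Restricting this convex function to $[0,b]$ gives (8). □

# Appendix F

## Proof of Theorem 3

*1) Upper bound.* Take an optimal solution of $\mathbf P^*$, and put

$$c'_i=c_i+(1-q_i)a_i+q_i\varphi(a_i)=c_i+a_i-q_i\left(a_i-\varphi(a_i)\right).$$

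Then $c_i\le c'_i\le L$ and $\sum_ic'_i\le M$. Since $a_i-\varphi(a_i)\le\psi$, the $i$-th bracket in (1), evaluated at $c'_i$, is at most

$$(1-q_i)(L-c_i-a_i+q_i\psi)+q_i(L-c_i-b).$$

This is the $i$-th bracket in (4) plus $\psi q_i(1-q_i)$. Theorem 1 now gives (9).

*2) Examples.* Let $f_i=i^{-\gamma}/\sum_{j\le F}j^{-\gamma}$, and set

$$q_i=1-\frac{1+\gamma}{2}\left(\frac iF\right)^{\gamma},\qquad \Lambda=-\sum_i\ln(1-q_i),\qquad M=\lceil M_1\rceil .$$

Each neighbor stores $b$ packets of a single content, choosing content $i$ with probability $-\ln(1-q_i)/\Lambda$. Condition (S) holds. By Poisson splitting, the contents are available independently with probabilities $q_i$, so $\delta=0$.

By Proposition 1, $D_0(M)=0$. Also $M\ge F(L-\psi)\to\infty$. Theorem 2 therefore gives $D^*(M)\to0$.

The product $\kappa=f_i(1-q_i)$ does not depend on $i$. From (1) and (9),

$$\kappa\left(\psi\sum_iq_i-1\right)\le\kappa(FL-M)\le D_{\rm sep}(M)\le D^*(M)+\kappa\psi\sum_iq_i .$$

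As $F\to\infty$, we have $\kappa F\to(1-\gamma^2)/2$ and $F^{-1}\sum_iq_i\to1/2$. Hence $D_{\rm sep}(M)\to(1-\gamma^2)\psi/4$. The case $\gamma=0$ shows that the supremum is $\psi/4$. □

# Appendix G

## Proof of Proposition 2

Fix the placements of the neighbors. Let $Y_i$ be all their packets of content $i$, and let $Y=(Y_1,\dots,Y_F)$. Define

$$m_i=I(Y_i;Z)+I(W_i;Z\mid Y),$$

so that $0\le m_i\le H(Y_i)+H(W_i\mid Y_i)=L$. The $Y_i$ are independent, and the $W_i$ are independent given $Y$. Hence

$$\sum_im_i\le I(Y;Z)+I(W_1,\dots,W_F;Z\mid Y)\le M .$$

Since $H(W_i\mid Y)=H(W_i\mid Y_i)$, we have $I(W_i;Z\mid Y)\ge I(W_i;Z\mid Y_i)$, and so $m_i\ge I(W_i;Z)$.

The D2D messages $X$ are functions of $Y$ with $H(X)\le B$. Thus $I(W_i;Z,X)$ is at most $I(W_i;Z)+B$, and also at most $H(Y_i)+I(W_i;Z\mid Y)$. It is therefore at most $m_i+V_i$, and the BS sends at least $(L-m_i-V_i)^+$. Jensen's inequality, with $c_i=\mathbb E\,m_i$, gives the lower bound.

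For the upper bound, per-content placement achieves $\sum_if_i\,\mathbb E(L-c_i-V_i)^+$. For $y\ge0$ and a random variable $V\in[0,b]$ with mean $v$,

$$\mathbb E(y-V)^+-(y-v)^+=\min\left\{\mathbb E(y-V)^+,\ \mathbb E(V-y)^+\right\}.$$

This is zero for $y\ge b$. For $y<b$, convexity bounds the two expectations by $y(1-v/b)$ and $(b-y)v/b$. The product of these bounds is at most $(b/4)^2$, so their minimum is at most $b/4$. Applying this to a minimizer in the definition of $D_{\rm J}(M)$ completes the proof. □
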